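# An Unknown Gradient Bound Costs a Triple Logarithm in Locally Private Stochastic Subgradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex risk minimization under $\epsilon$-local differential privacy ($\epsilon$-LDP) when the bound $G$ on the subgradients is unknown. Without privacy, scale-free learning rates adapt to $G$ at no cost. With privacy, the noise must be calibrated to $G$, and the usual remedy is to estimate a clipping threshold. For $G\in[1,\Lambda]$ and $\epsilon\le1$, we show that the number of users needed for expected excess risk $\alpha G$ on the unit ball of $\mathbb R^d$ is
$$\Theta\left(\frac{d+\ln\min\{\Lambda,1/\alpha\}+\ln\ln\ln\Lambda}{\alpha^2\epsilon^2}\right).$$
Hence no LDP optimizer is scale-free. On the other hand, estimating a clipping threshold costs $\ln\ln\Lambda$, which is exponentially worse than the optimal dependence on the range. Our one-pass protocol clips at a threshold that the server never learns. The lower bound allows arbitrary interaction.

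## 1 Introduction

This paper asks whether locally private optimization can do without a known bound on the subgradients. Jun and Orabona (2019) removed the learning rate from locally private stochastic subgradient descent (SGD), because tuning it consumes privacy. Their algorithm, BANCO, learns a magnitude and a direction separately. The direction learner works on the unit ball and is scale-free, so it has no use for a subgradient bound $G$. Yet the sanitizer that feeds it must know $G$. A guess that is too small biases the subgradients, and a guess that is too large buries them in noise.

More precisely, suppose we only know that $1\le G\le\Lambda$, and we want excess risk $\alpha G$ on the unit ball. If $G$ were known, $\Theta(d/(\alpha^2\epsilon^2))$ users would be needed. The natural approach is a private binary search for a clipping threshold among the $\log_2\Lambda$ powers of two. It takes on the order of $\ln\ln\Lambda/(\alpha^2\epsilon^2)$ further users, and no method that finds a threshold does better (Proposition 5).

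However, the optimizer does not have to find the threshold. It is enough to publish a short *hash* of it. A user whose subgradient has a comparable size recovers the threshold by trying the nearby powers of two, and every other user reports zero. The difficulty is to decide which hash to publish. For this we give a protocol that **sorts the heavy hitters of a distribution without identifying them**. On $n$-bit integers its cost grows as $\ln n$, whereas the cost of identifying them grows as $n$.

This brings the dependence on the range down to $\ln\ln\ln\Lambda$, and we prove a lower bound that matches in every parameter. The triple logarithm dominates only for enormous ranges, and we do not optimize constants. Section 2 gives the model, Section 3 the results and proofs, and Section 4 some open questions.

**Related work.** The known-$G$ rate comes from Duchi et al. (2018); see Duchi and Rogers (2019) and Acharya et al. (2021) for lower bounds with interaction. Without privacy, an unknown $G$ is free on a bounded domain (Orabona and Pál, 2018). If the norm of the minimizer is also unknown, the price is polynomial even without privacy (Carmon and Hinder, 2024). We therefore work on the ball, where the whole price is due to privacy.

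Earlier methods for an unknown range estimate it explicitly. These include adaptive clipping (Andrew et al., 2021), quantile search with statistical queries (Feldman, 2017), and adaptive bounding under LDP (Baek et al., 2026). The best dependence on $\Lambda$ that we know from such methods is $\ln\ln\Lambda$. It follows by applying the optimal LDP quantile protocol of Aamand et al. (2025) to the logarithms of the norms.

Several of our ingredients are borrowed. Two parties can compare $n$-bit integers with $O(\ln n)$ bits, by a noisy search over hashed prefixes (Nisan, 1993; Feige et al., 1994), and this is optimal (Viola, 2015; Braverman and Weinstein, 2016). Joseph et al. (2020) relate two-party communication to one-pass LDP, which covers the case of two values of constant probability. We must order about $1/\alpha$ values, in the presence of arbitrarily many rare ones, for the cost of a constant number of reliable comparisons. The decomposition that achieves this is the main new step.

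We also use the frequency oracle of Bassily and Smith (2015) and a noisy search in the style of Karp and Kleinberg (2007) and Gretta and Price (2024). Searching over prefix lengths appears in central privacy in Bun et al. (2015). Hilbert's inequality is a known way to bound the discrepancy of comparison (see Srinivasan and Yehudayoff, 2023).

## 2 Problem Definition and Preliminaries

This section fixes the model and recalls three tools.

**Assumptions.** Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. Each of $T$ users holds an independent sample $x$ from an unknown distribution. The loss $\ell(\cdot,x)$ is convex, and the user can evaluate a subgradient $g(w,x)$ with $\|g(w,x)\|\le G$ at any $w\in\mathbb B$. We write
$$R(w)=\mathbb E\,\ell(w,x),\qquad \mathcal E(w)=R(w)-\min_{u\in\mathbb B}R(u).$$
Note that $0\le\mathcal E\le 2G$ on $\mathbb B$. Throughout, $0<\epsilon\le1$, $0<\alpha\le1/20$ and $\Lambda\ge16$. All implied constants are absolute.

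The *scale* of a vector is $s(v)=\lceil\log_2\max\{1,\|v\|\}\rceil$, so that $\|v\|\le2^{s(v)}$.

**Locally private protocols.** The server and the users write on a public transcript, which includes the server's coins and the output. A user's messages depend on that user's sample, private coins, and the transcript so far.

**Definition 1.** A protocol is *$\epsilon$-LDP* if changing one sample changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. It is *one-pass* if each user evaluates at most one subgradient and speaks once. Let $T^\star$ be the least $T$ for which some $\epsilon$-LDP protocol, not necessarily one-pass, outputs $\hat w\in\mathbb B$ with
$$\mathbb E\,\mathcal E(\hat w)\le\alpha G\quad\text{for every }G\in[1,\Lambda]\text{ and every instance with bound }G.\tag{1}$$

**Scale-free descent.** Projected online gradient descent on $\mathbb B$ with learning rates $(\sum_{r\le t}\|\hat v_r\|^2)^{-1/2}$ is the direction learner of BANCO. For all vectors $\hat v_t$ and all $u\in\mathbb B$, it satisfies the standard bound
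$$\sum_{t\le T}\langle\hat v_t,w_t-u\rangle\le3\Big(\sum_{t\le T}\|\hat v_t\|^2\Big)^{1/2}.\tag{2}$$

**Vector reports.** There is an $\epsilon$-LDP mechanism that maps any $v\in\mathbb B$ to a random vector with mean $v$ and norm $O(\sqrt d/\epsilon)$ (Duchi et al., 2018).

**Frequency reports.** Suppose a user holds one key from a finite set, or no key. The server draws a fresh uniform sign $\sigma(k)$ for every key $k$. Let $\lambda=\tanh(\epsilon/2)$. The user sends $Y\in\{\pm1\}$ with mean $\lambda\sigma(\text{key})$, or with mean zero if there is no key. This is $\epsilon$-LDP, and $Z(k)=\sigma(k)Y/\lambda$ satisfies
$$|Z(k)|\le3/\epsilon,\qquad \mathbb E[Z(k)\mid\text{key}]=\mathbf 1\{\text{key}=k\}.$$
By Hoeffding's inequality,
$$O\big(\ln(2J/\beta)/(\eta^2\epsilon^2)\big)\tag{3}$$
users suffice to estimate the probabilities of any $J$ given keys within $\eta$, with probability $1-\beta$. The total number of keys does not matter.

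## 3 Stochastic Optimization with a Hidden Threshold

Our protocol has two components. The first returns the labels of the heavy hitters in the order of their unknown values.

**Theorem 2.** Let the users hold independent draws from a distribution $p$ on $\{0,\dots,2^n-1\}$. Let $F$ be a public map from this set to $[J]$, and let $0<\delta\le1/2$. There is an $\epsilon$-LDP protocol $\mathrm{Sort}(F,\alpha,\delta)$ in which each of
$$O\left(\frac{\ln(nJ/(\alpha\delta))}{\alpha^2\epsilon^2}\right)$$
users sends one bit. With probability at least $1-\delta$, it outputs $F(y_1),\dots,F(y_r)$ for some $y_1<\dots<y_r$ such that
$$\{y:p(y)\ge\alpha\}\subseteq\{y_1,\dots,y_r\}\subseteq\{y:p(y)\ge\alpha/4\}.$$

The second is SGD with a public clipping threshold, which we use only on short ranges.

**Lemma 3.** Let $A\ge2$. Suppose that user $t$, when queried at $w_t$, forms a random vector $v_t$ with $\|v_t\|\le V$, where $V\in[1,A]$ is unknown. There is a one-pass $\epsilon$-LDP protocol $\mathrm{Descend}(A)$ with $T=O((d+\ln A)/(\alpha^2\epsilon^2))$ users such that, for every $u\in\mathbb B$,
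$$\mathbb E\,\frac1T\sum_{t\le T}\langle v_t,w_t-u\rangle\le O(\alpha V).$$

Algorithm 1 combines them. Set $W=\lceil\log_2(1/\alpha)\rceil$, let $T_2$ be the number of users of $\mathrm{Descend}(4^W)$, and set $J=\lceil512(3W+1)\epsilon^2T_2/\alpha^4\rceil$. A *random hash* into $[J]$ is a random map under which any two distinct inputs collide with probability at most $1/J$.

> **Algorithm 1: SGD with a hidden threshold** (each step uses fresh users)
>
> 1. Draw a random hash $F$ from the integers into $[J]$. Run $\mathrm{Sort}(F,\alpha/4,\alpha)$ on the scales $s(g(0,x))$. If the list is empty, return $0$. Otherwise let $f$ be its last label.
> 2. Run $\mathrm{Descend}(4^W)$, and let $\bar w$ be its average iterate. A user with subgradient $g$ looks for the least integer $j\in[s(g)-2W,\ s(g)+W]$ with $F(j)=f$. The user takes $v=2^{-j}g$, or $v=0$ if there is no such $j$.
> 3. Run $\mathrm{Sort}(\text{parity},\alpha/2,\alpha)$. Each user's input is either $2(s(g(0,x))+W)+1$ or $2s(g(\bar w,x))$, chosen by a fair coin.
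> 4. Return $\bar w$ if the list is nonempty and its last label is odd. Otherwise return $0$.

Step 1 fixes a unit of measurement that the relevant users can decode. Step 2 optimizes in that unit. Step 3 guards against subgradients at $\bar w$ that are far larger than those at the origin, in which case the origin is already accurate relative to $G$.

**Theorem 4.** We have
$$T^\star=\Theta\left(\frac{d+\ln\min\{\Lambda,1/\alpha\}+\ln\ln\ln\Lambda}{\alpha^2\epsilon^2}\right).$$
The upper bound is attained in one pass. The lower bound holds already for linear losses.

Letting $\Lambda\to\infty$ shows that no finite number of users suffices for all $G$. Thus (2) has no LDP analogue that scales with the norms of the true subgradients.

A very wide range is nevertheless cheap. Suppose $\epsilon^2T\ge2$, take $\Lambda=\exp(2e^{\epsilon^2T})$, and multiply the losses by $\sqrt\Lambda$. This gives a protocol with nothing to tune that satisfies
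$$\mathbb E\,\mathcal E(\hat w)=O\left(G\sqrt{\frac{d+\ln(\epsilon^2T)}{\epsilon^2T}}\right)\quad\text{whenever }|\ln G|\le e^{\epsilon^2T}.$$

The next result shows that the threshold has to stay hidden.

**Proposition 5.** Let $1\le B\le\Lambda/4$. Suppose an $\epsilon$-LDP protocol outputs $\hat G$ such that, for every $G\in[1,\Lambda]$ and every instance with bound $G$, with probability at least $1/2$,
$$\hat G\le BG\quad\text{and}\quad\mathbb E_x\big(\|g(0,x)\|-\hat G\big)_+\le\alpha G.$$
Then $T\ge\ln\big(\lfloor\log_{4B}\Lambda\rfloor/4\big)/(16\alpha^2\epsilon^2)$.

### 3.1 Proof of the Upper Bound

**Proof of Lemma 3.** User $t$ spends $\epsilon/2$ on a frequency report for the key $s(v_t)\in\{0,\dots,\lceil\log_2A\rceil\}$. This gives variables $Z_t(i)$ bounded by $6/\epsilon$. Let $\tau_i$ be the first time $t$ at which $\sum_{r\le t}Z_r(i)\ge\alpha T$. Let $k_t$ be the largest $i$ with $\tau_i<t$, or zero if there is none.

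The user spends the other $\epsilon/2$ on a vector report for $2^{-k_t}v_t\mathbf 1\{s(v_t)\le k_t\}$. The server multiplies this report by $2^{k_t}$ and feeds it to scale-free descent.

For $i>\lceil\log_2V\rceil$, the $Z_t(i)$ are martingale differences. By the maximal Azuma inequality, the probability that $\tau_i\le T$ for some such $i$ is at most $\lceil\log_2A\rceil e^{-\alpha^2\epsilon^2T/72}$. For a large enough constant in $T$, this is at most $1/A$. Hence $\mathbb E\,2^{k_T}\le2V+2\le4V$. Since $k_t$ is predictable and nondecreasing, (2) gives
$$\mathbb E\sum_t\langle v_t,w_t-u\rangle\mathbf 1\{s(v_t)\le k_t\}\le O(V\sqrt{dT}/\epsilon)=O(\alpha VT).$$

A vector of scale $i$ is dropped only if $t\le\tau_i$. By optional stopping,
$$\mathbb E\sum_{t\le\tau_i\wedge T}\mathbf 1\{s(v_t)=i\}=\mathbb E\sum_{t\le\tau_i\wedge T}Z_t(i)\le\alpha T+6/\epsilon\le2\alpha T.$$
So the dropped vectors contribute at most $2\sum_{i\le\lceil\log_2V\rceil}2^i\cdot2\alpha T\le16\alpha VT$. ∎

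**Proof of the upper bound in Theorem 4, given Theorem 2.** It suffices to obtain risk $O(\alpha G)$ and then rescale $\alpha$. If $\Lambda\le1/\alpha$, we run $\mathrm{Descend}(\Lambda)$ on the subgradients and return the average iterate. Otherwise we run Algorithm 1.

*Privacy and cost.* Every user speaks once, through an $\epsilon$-LDP mechanism. In Step 2 we always have $\|v\|\le4^W$, even if the hash collides. The inputs of Sort have $n=O(\ln(\ln\Lambda+W))$ bits, and $\ln J=O(\ln(d/\alpha))$. The number of users is therefore as claimed.

The two calls to Sort fail with total probability at most $2\alpha$, which adds at most $4\alpha G$ to the risk. When Step 1 succeeds with a nonempty list, we have $f=F(\theta)$, where $\theta$ is the largest listed scale. It lies in a fixed set $\mathcal H$ of at most $16/\alpha$ scales, and $\theta\le i^*:=\lceil\log_2G\rceil$.

*Hash collisions.* Fix $\theta\in\mathcal H$. In the *ideal* Step 2, users test $j=\theta$ in place of $F(j)=F(\theta)$, so this run does not depend on $F$. Given $F$ and the transcript so far, let $q_t$ be the probability that the two tests give user $t$ different vectors. In the ideal run, $\mathbb E q_t\le(3W+1)/J$.

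Both vectors pass through the same $\epsilon$-LDP mechanism. Hence the ratio of the two message densities is within $q_t(e^\epsilon-1)\le2\epsilon q_t$ of one, and their Kullback–Leibler (KL) divergence is at most $4\epsilon^2q_t$. Let $\Delta(F,\theta)$ be the total variation distance between the ideal and actual runs. The chain rule under the ideal run, followed by the inequalities of Pinsker and Jensen, gives
$$\mathbb E_F\sum_{\theta\in\mathcal H}\Delta(F,\theta)\le\frac{16}\alpha\sqrt{\frac{2\epsilon^2T_2(3W+1)}J}\le\alpha.$$
So we may analyze the ideal run, at an additional cost of $2\alpha G$.

*Step 2 works if $i^*\le\theta+2W$.* In this case $2^\theta v=g$ unless $s(g)<\theta-W$, and then $v=0$ and $\|g\|\le\alpha G$. Apply Lemma 3 with $V=2^{i^*-\theta}\in[1,4^W]$ and use convexity. Conditionally on Step 1,
$$\mathbb E\,\mathcal E(\bar w)\le2^\theta\cdot O(\alpha V)+2\alpha G=O(\alpha G).\tag{4}$$

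*The final choice.* Call $w$ *flat* if each scale above $i^*-W$ has probability less than $\alpha$ at $w$. For such a point,
$$\mathbb E\|g(w,x)\|\le2^{i^*-W}+\alpha2^{i^*+1}\le6\alpha G,$$
so $\mathcal E(w)\le12\alpha G$. There are three cases.

- If either list is empty, the origin is flat.
- If the last entry in Step 3 is even, it is at most $2i^*$. Every scale $i$ of probability at least $\alpha$ at the origin then satisfies $2(i+W)+1<2i^*$. So the origin is flat.
- Otherwise the last entry is $2(i'+W)+1$, where $i'$ has probability at least $\alpha/4$ at the origin. Step 1 listed $i'$, so $i'\le\theta$. Hence every scale of probability at least $\alpha$ at $\bar w$ is at most $\theta+W$. If $i^*>\theta+2W$, this makes $\bar w$ flat.

In every case $\mathcal E(\hat w)\le12\alpha G+\mathcal E(\bar w)\mathbf 1\{i^*\le\theta+2W\}$, and (4) completes the proof. ∎

### 3.2 Proof of Theorem 2

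We view the inputs as $n$-bit strings and cut the tree of prefixes into pieces of probability $O(\alpha)$. Each removed subtree leaves a placeholder behind, so that the pieces can be sorted separately and then reassembled. Two facts keep this cheap. Cuts in heavy pieces need few users, and all pieces can share the same users.

We need a noisy search that tolerates an interval of unreliable answers.

**Lemma 6.** Let $I\subseteq\{0,\dots,n\}$ be an unknown nonempty interval. A test at $h$ answers "left" or "right". If $h\notin I$, it points toward $I$ with probability at least $0.99$, conditionally on the past. Then $O(\ln((n+1)/\beta))$ tests produce two candidates, one of which lies in $I$ with probability at least $1-\beta$.

*Proof.* Give every point weight one, and perform $N$ tests, where $N$ is a multiple of three. Always test a weighted median $h$. After "right", halve the weights of the points $\le h$. After "left", halve those of the points $\ge h$. The final total weight is at most $(n+1)(3/4)^N$.

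The weight of a fixed point of $I$ is halved only by a test inside $I$ or by a wrong answer outside $I$. So there are at least $N\log_2(4/3)-\log_2(n+1)$ such tests. For $N$ of the stated order, $\log_2(n+1)\le N/50$. By Azuma's inequality, there are also at most $N/20$ wrong answers with probability $1-\beta$.

More than $N/3$ tests then lie in $I$. They are consecutive in the sorted list of tested points, so they include entry $N/3$ or entry $2N/3$. Return these two entries. ∎

Set $L=\ln(nJ/(\alpha\delta))$ and $\beta=c\alpha^2\delta$ for a small constant $c$.

**Cells.** At each moment, the transcript defines a rule by which a fresh user joins at most one *cell* and computes an *item*. An item is a string together with a tag. The rule may use the user's input and private coins. Initially there is one cell, and the item is the input with tag $0$.

The *mass* of a set of items in a cell is the probability that a fresh user joins the cell with one of them. Distinct items of a cell will always have distinct strings.

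Each cell may request the histogram of its own function of the item. With keys of the form (cell, value), one batch of users serves all the cells, and (3) applies to each cell separately. The cells follow a common schedule, so we count users for a single cell.

**Probes.** To *probe* a cell of mass at most $m$ at depth $h$, hash the prefixes of length $h$ into $J'$ buckets with a fresh random hash. Then estimate the mass of each bucket within $\eta$. The *owner* of a bucket is its heaviest prefix.

The sum of the products of masses over ordered pairs of distinct colliding prefixes has expectation at most $m^2/J'$. A bucket of mass $b$ whose owner has mass $a$ contributes at least $b(b-a)\ge(b-a)^2$ to this sum. So, with probability at least $1-m^2/(J'\zeta^2)$, the non-owners in each bucket have total mass at most $\zeta$. Each estimate is then within $\eta+\zeta$ of the owner's mass. We use two kinds of probe.

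- A *coarse* probe has $\eta=\zeta=m/100$ and fails with probability at most $0.01$. Here $J'=O(1)$, so it costs $O(1/(m^2\epsilon^2))$ users.
- A *fine* probe has $\zeta=\alpha^2/1000$ and fails with probability at most $\beta$. It costs $O(L/(\eta^2\epsilon^2))$ users.

Users will need to decide whether their prefix owns a given bucket of a fine probe. They do so by comparing hashes, but we define all masses as if they decided exactly. At most $5/\alpha$ buckets will be used in this way. As long as no fine probe has failed, a fresh user therefore departs from the exact rule with probability at most $\alpha/200$. Every histogram has $\eta\ge\alpha/20$, so applying (3) with $\eta/2$ absorbs this bias.

**Splitting.** We run phases with $m=1,\ 0.95,\ 0.95^2,\dots$, as long as $m\ge2000\alpha$. The invariant is that every cell has mass at most $m$ at the start of phase $m$. Summing over the phases,
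$$\sum_m\frac1m\le\frac{20}{2000\alpha}=\frac1{100\alpha}.\tag{5}$$

Fix a cell, and let $M(h)$ be the largest mass of a prefix of length $h$. Then $M(h)/2\le M(h+1)\le M(h)$. Define
$$I=\begin{cases}\{n\}&\text{if }M(n)>m/2,\\ \{h:m/10\le M(h)\le m/2\}&\text{otherwise.}\end{cases}$$
If the cell has mass at least $m/10$, then $I$ is a nonempty interval. Apply Lemma 6 with the following test: make a coarse probe at $h$, and answer "right" when the largest estimate exceeds $m/4$.

Next, make a fine probe with $\eta=m/100$ at both candidates. Accept a candidate if its largest estimate lies in $[0.08m,0.52m]$. At depth $n$, require only that it is at least $0.08m$. Any candidate in $I$ is accepted. So if neither is accepted, the cell has mass below $m/10$, and we leave it unchanged.

Otherwise take an accepted depth $h$, and let $u$ be the owner of the bucket with the largest estimate. The mass of $u$ is at least $0.06m$, and it is at most $0.54m$ unless $h=n$. Each user in the cell whose string starts with $u$ now *stays* with probability $20\alpha/m$ and otherwise *leaves*.

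- If $h=n$, those who stay keep their item. Those who leave join no cell.
- If $h<n$, those who leave carry their items into a new *child* cell, which gets a new positive index. Those who stay replace their item by a *placeholder*: the string $u0\cdots0$, tagged with that index.

In both cases the users who stay form a single item, with mass between $1.2\alpha$ and $20\alpha$. The old cell now has mass at most $0.94m+20\alpha\le0.95m$, and a child has mass at most $0.54m$. This proves the invariant.

Cells are disjoint, so phase $m$ makes at most $17/m$ splits. By (5), there are at most $1/\alpha$ splits in all. The number of users is
$$\sum_mO\big(L/(m^2\epsilon^2)\big)=O\big(L/(\alpha^2\epsilon^2)\big).$$

**Sorting the final cells.** Every cell now has mass below $2000\alpha$. Make a fine probe at depth $n$ with $\eta=\alpha/20$, and *list* the items that own a bucket with estimate at least $\alpha/2$. Every item of mass at least $0.8\alpha$ is listed, and every listed item has mass at least $\alpha/4$. So there are at most $8000$ listed items per cell and at most $4/\alpha$ in all. Together with the splits, this gives the bound of $5/\alpha$ buckets used above.

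A listed item can *announce* any function of itself with $J'$ possible values. Its users take the value as their key, and the other users of the cell take no key. The server estimates the histogram within $\alpha/20$ and selects the largest entry. For failure probability $\beta'$, this costs $O(\ln(2J'/\beta')/(\alpha^2\epsilon^2))$ users.

Each listed item first announces its tag and the label $F(y)$ of its string, with failure probability $\beta$.

To compare two listed strings of a cell, let $h^*$ be the first position at which they differ, and apply Lemma 6 with $I=\{h^*\}$. To test $h$, both items announce a common fresh hash of their first $h$ bits into $[300]$, each with failure probability $1/300$. The answer is "right" if the two values agree.

At each of the two candidates $h$, both items then announce their $h$-th bit and a common hash of their first $h-1$ bits into $\lceil1/\beta\rceil$ values, with failure probability $\beta$. Except with probability $O(\beta)$, the candidate at which the hashes agree and the bits differ is $h^*$, and those bits give the order.

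A cell has $O(1)$ pairs of listed items, so this stage also costs $O(L/(\alpha^2\epsilon^2))$ users. Over all cells and phases there are $O(\alpha^{-2})$ searches, fine probes and announcements that we require to succeed. Each fails with conditional probability $O(\beta)$, so all succeed with probability at least $1-\delta$. If any of the counting bounds is exceeded, the server stops and returns an empty list.

**Reassembling.** Call a list *$\tau$-complete* for a cell if it consists of items of that cell in increasing order and contains every item of mass at least $\tau$. The final lists are $0.8\alpha$-complete. We undo the phases in reverse order.

Suppose that the lists after phase $m$ are $\tau$-complete, with $\tau\le\alpha$. In a cell that was split, the item that stayed has mass at least $1.2\alpha$, so it is in the list. If the split had $h=n$, keep the list as it is. Otherwise, locate the placeholder by its tag and replace it by the child's list.

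The result is increasing, because a string that does not start with $u$ compares in the same way with all strings that do. It is $\tau/(1-20\alpha/m)$-complete for the cell before the split. By (5), $\prod_m(1-20\alpha/m)\ge0.8$, so $\tau\le\alpha$ throughout.

We end with an $\alpha$-complete list for the initial cell. Each entry has tag $0$ and had mass at least $\alpha/4$ in a final cell. An item with tag $0$ is an unmodified input, so its string $y$ satisfies $p(y)\ge\alpha/4$. The server outputs the announced labels in this order. ∎

### 3.3 Proofs of the Lower Bounds

Write $N=\alpha^2\epsilon^2T$. Group the factors in the probability of a transcript $\Pi$ according to who speaks. This gives
$$\mathbb P(\Pi\mid x_1,\dots,x_T)=q_0(\Pi)\prod_{t\le T}q_t(\Pi,x_t),$$
with densities in place of probabilities if the messages are continuous. Fix a reference distribution $P$, and define the random variables
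$$a_t(x)=\frac{q_t(\Pi,x)}{\mathbb E_{x'\sim P}\,q_t(\Pi,x')}-1.$$
Privacy gives $|a_t(x)|\le e^\epsilon-1\le2\epsilon$. If each user $t$ draws from $P_t$ in place of $P$, the likelihood ratio of the transcript is $\prod_t(1+\mathbb E_{x\sim P_t}a_t(x))$.

**Lemma 7.** For every sample value $x$, every $S\subseteq[T]$ and every $p\in[0,1]$,
$$\mathbb E_P\prod_{t\in S}(1+pa_t(x))^2\le e^{4p^2\epsilon^2T}.$$

*Proof.* For every set $S'$, the product $\prod_{t\in S'}(1+a_t(x))$ is a likelihood ratio, so it has mean one. By inclusion–exclusion, $\mathbb E_P\prod_{t\in S'}a_t(x)=0$ for nonempty $S'$. Now use $(1+pa_t)^2\le1+4p^2\epsilon^2+2pa_t$ and expand the product. Only the term $(1+4p^2\epsilon^2)^{|S|}$ survives. ∎

**Proof of the lower bound in Theorem 4.** Assume (1). In parts (a) and (b), the sample is a real number and $\ell(w,x)=xw_1$, where $w_1$ is the first coordinate. We write $\delta_x$ for a point mass.

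*(a) The triple logarithm.* Let $K=\lfloor\log_2\Lambda\rfloor$ and take $P=\delta_0$. For distinct $i,j\in[K]$, let
$$P_{ij}=(1-8\alpha)\delta_0+4\alpha\,\delta_{-2^i}+4\alpha\,\delta_{2^j},\qquad G=2^{\max\{i,j\}}.$$
Here $\mathcal E(w)\ge2\alpha G\,(1-\operatorname{sign}(i-j)w_1)$. So (1) implies
$$\operatorname{sign}(i-j)\,\mathbb E_{P_{ij}}\hat w_1\ge1/2.\tag{6}$$
Let $S$ be an independent uniform subset of $[T]$, and put
$$U_i=\prod_{t\in S}\big(1+8\alpha\,a_t(-2^i)\big),\qquad V_j=\prod_{t\notin S}\big(1+8\alpha\,a_t(2^j)\big).$$
The likelihood ratio for $P_{ij}$ is $\mathbb E_S[U_iV_j]$. Lemma 7 bounds both $\mathbb E\,U_i^2$ and $\mathbb E\,V_j^2$ by $e^{256N}$.

Hilbert's inequality states that $|\sum_{i\ne j}U_iV_j/(i-j)|\le\pi\|U\|\|V\|$ for all real vectors $U,V$. Together with (6), it gives
$$K\ln\frac K2\le\frac12\sum_{i\ne j}\frac1{|i-j|}\le\mathbb E_{P,S}\Big[\hat w_1\sum_{i\ne j}\frac{U_iV_j}{i-j}\Big]\le\pi Ke^{256N}.$$
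Since $K\ge\max\{4,\ln\Lambda\}$, we obtain $256N\ge\ln\ln\ln\Lambda-\ln(2\pi)$.

The same bound holds if we only require $\mathcal E(\hat w)\le\alpha G$ with probability $3/4$, because $\operatorname{sign}(\hat w_1)$ then satisfies (6).

*(b) The single logarithm.* We use an asymmetric two-point argument, as Carmon and Hinder (2024) do for an unknown distance. Let $A=\min\{\Lambda,1/\alpha\}$. Take $P=\delta_{\alpha A}$ with $G=1$, and $P'=(1-5\alpha)P+5\alpha\,\delta_{-A}$ with $G=A$. The mean of $P'$ is at most $-4\alpha A$.

For $\phi=(1+\hat w_1)/2\in[0,1]$, condition (1) gives $\mathbb E_P\phi\le1/(2A)$ and $\mathbb E_{P'}\phi\ge7/8$. By Cauchy–Schwarz and Lemma 7, $(7/8)^2\le e^{100N}/(2A)$. Hence $100N\ge\ln A$.

*(c) The dimension.* This term is known, and we include a short proof. Let $\gamma=2\alpha$, and draw $z$ uniformly from $\{\pm1\}^d$. Under $P_z$, the sample $x\in\{\pm1\}^d$ has independent coordinates and mean $\gamma z$. Take $\ell(w,x)=-\langle x,w\rangle/\sqrt d$. Then (1) forces $\mathbb E\langle z,\hat w\rangle\ge\sqrt d/2$.

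Use $P_z$ as the reference, and let $z^j$ be $z$ with coordinate $j$ flipped. The functions $f_j=dP_{z^j}/dP_z-1$ are orthogonal in $L^2(P_z)$, with squared norm $4\gamma^2/(1-\gamma^2)$. Put
$$h_{tj}=\mathbb E_{x\sim P_{z^j}}a_t(x)=\mathbb E_{x\sim P_z}[f_j(x)a_t(x)].$$
By Bessel's inequality, $\sum_jh_{tj}^2\le17\gamma^2\epsilon^2<1/4$ for every transcript. Each $h_{tj}$ has mean zero, and $-\ln(1+h)\le-h+h^2$ for $|h|\le1/2$. So the transcript laws $Q_z$ satisfy $\sum_j\mathrm{KL}(Q_z\|Q_{z^j})\le68N$.

By Jensen's inequality, conditioning also on the other coordinates of $z$ can only increase $\mathbb E[\mathbb E[z_j\mid\Pi]^2]$. Therefore
$$\frac d4\le\sum_j\mathbb E\big[\mathbb E[z_j\mid\Pi]^2\big]\le\sum_j\mathbb E_z\int\frac{(dQ_z-dQ_{z^j})^2}{2(dQ_z+dQ_{z^j})}\le68N.$$
The last step holds because each integral is at most $\int(\sqrt{dQ_z}-\sqrt{dQ_{z^j}})^2\le\mathrm{KL}(Q_z\|Q_{z^j})$.

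Part (c) absorbs the additive constant in (a), and adding the three bounds proves the theorem. ∎

**Proof of Proposition 5.** Use the loss $xw_1$ and the reference $P=\delta_0$. For $1\le i\le K:=\lfloor\log_{4B}\Lambda\rfloor$, let $G_i=(4B)^i$ and $P_i=(1-2\alpha)\delta_0+2\alpha\,\delta_{G_i}$. The events $E_i=\{G_i/2\le\hat G\le BG_i\}$ are disjoint, and $E_i$ has probability at least $1/2$ under $P_i$. Cauchy–Schwarz and Lemma 7 give $1/4\le e^{16N}\,\mathbb P_P(E_i)$. Summing over $i$ yields $K/4\le e^{16N}$. ∎

## 4 Future Work

Three questions remain. First, our proof that the term $\ln\min\{\Lambda,1/\alpha\}$ is necessary relies on the expectation in (1). We do not know whether it can be removed, while keeping the triple logarithm, when a constant success probability is enough. Second, Sort uses $O(\ln(1/\alpha)\ln(n/(\alpha\delta)))$ rounds of interaction, and the trade-off between rounds and users is open. Finally, we have treated $\epsilon\le1$. For larger $\epsilon$, the three terms of Theorem 4 may depend on $\epsilon$ in different ways.
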